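# Thresholding Vicinity Pursuit Recovers Distinguishable Sparse Scenes Without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the locations of $M$ point sources from array data with Gaussian noise. The sources lie on a grid of $K$ points, in a fixed dimension $d$, that is $F$ times finer than the resolution. Their amplitudes are complex and at most $\Gamma$ times a known noise floor. In place of separation, we assume that the data stay away from those of every scene that omits $k\ge1$ of the sources and adds at most $(1+\theta)k$ others, for a fixed $\theta>0$. A greedy algorithm, **Thresholding Vicinity Pursuit** (TVP), recovers the support when this distance exceeds the noise level and the floor by a factor of order $\log^d(2\Gamma F)\sqrt{\log K}$. When the distance is below the noise level, no method can reliably tell the two scenes apart. The distance and this converse refer to an aperture slightly smaller than the one TVP uses. The result covers uniform paraxial arrays and, at frequencies above a power of $\Gamma F$, random arrays with the exact Green's function. It needs $M\,\mathrm{polylog}(K\Gamma F)$ measurements. TVP solves polynomially many convex least-squares problems when $\log(2\Gamma F)\le(\log K)^{1/(2d+1)}$, and quasi-polynomially many when $\Gamma F$ is polynomial in $K$.

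**Key words.** Passive array imaging, super-resolution, greedy algorithms, vicinity

**AMS subject classifications.** 68U10, 94A08, 94A12

## 1. Introduction

Locating point sources with an array leads to the linear system
$$\mathcal A\rho+e=b. \tag{1.1}$$
The columns $a_j$ of $\mathcal A\in\mathbb C^{N\times K}$ correspond to the points of a grid, the scene $\rho$ has support $S$ of size $M$, and $e$ is noise of level $\sigma$. We want to find $S$ exactly. On a fine grid, neighboring columns are almost parallel, so incoherence and the restricted isometry property fail.

Le and Novikov [17] introduced Thresholding Orthogonal Matching Pursuit (TOMP) for this problem. It needs neither $M$ nor $\sigma$. They proved exact recovery when $M\lesssim\sqrt{N/\log N}$, the noise is small, each source is nearly orthogonal to the vicinities of the others, and neighboring columns are not too close to parallel. They asked for weaker conditions and for a version that finds several locations per iteration.

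There is a limit to how weak the conditions can be: the scene must be distinguishable from other scenes of about the same complexity.

**Definition 1.1.** (*Competitor*) Fix $\theta\in(0,1]$. For $u\in\mathbb C^K$ let
$$k(u)=|S\setminus\operatorname{supp}u|,\qquad l(u)=|\operatorname{supp}u\setminus S|.$$
We call $u$ a *competitor* of $\rho$ if $k(u)\ge1$ and $l(u)\le(1+\theta)k(u)$.

Let $\Delta(\rho)$ be the distance from the noiseless data of $\rho$ to those of its closest competitor. We measure it on the *core* of the aperture, which is what remains after an arbitrarily thin but fixed border is removed. This paper shows that $\Delta(\rho)$ alone governs recovery, up to logarithmic factors. Write $F$ for the grid refinement, $\sigma_0$ for a known noise floor, and $\Gamma\sigma_0/2$ for a known bound on the amplitudes. The following is an informal version of Theorem 5.4.

**Theorem 1.2.** (Exact Recovery of TVP) *Fix $\theta$ and one of the $d$-dimensional imaging models of Section 2, with sources on the grid and Gaussian noise. Suppose $N\ge M\,\mathrm{polylog}(K\Gamma F)$. For a general Green's function, suppose also that the frequency exceeds a fixed power of $2\Gamma F$. If*
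$$\Delta(\rho)\ge C\max(\sigma,\sigma_0)\,\log^d(2\Gamma F)\sqrt{\log K},$$
*then with high probability TVP returns $S$ after solving at most $K^3\log(KN)\exp\big(C\log^{2d+1}(2\Gamma F)\big)$ convex least-squares problems. If $\Delta(\rho)\le\sigma$, then no method based on the core data is reliable for both $\rho$ and its closest competitor.*

The second assertion is the classical two-point bound, and the content is in the first. Nothing else is assumed about the arrangement of the sources. They may lie within a resolution cell of one another, form long chains, and have any phases. The exponential factor in the cost does not depend on $M$.

The proof rests on one property of imaging matrices. After a suitable taper is applied to the border of the aperture, cutting a scene into smooth local pieces increases the total energy of its data by at most a factor $3/2$, up to a negligible error. This holds even when the data of the scene nearly cancel. It implies that a wrong support can be improved by a change inside a single vicinity.

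Section 2 describes the imaging models and Section 3 discusses earlier work. Section 4 presents TVP, and Section 5 states the results. Section 6 works out the case of clustered sources. The main proofs are in Section 7.

## 2. Passive Array Imaging

A measurement is labeled by a parameter $p$, which collects a frequency and a receiver position. The grid points $y_j$ are indexed by a set $X\subset\mathbb Z_n^d$ with $|X|=K\ge2$. We record
$$\sum_{j\in X}\rho_j\,G(p_i,y_j),\qquad i=1,\dots,N,$$
with independent circular complex Gaussian errors of variance $N\sigma^2$. The level $\sigma\ge0$ is unknown. We are given numbers $B\ge\sigma_0>0$ with $\|\rho\|_\infty\le B/2$, and we put
$$\bar\sigma=\max(\sigma,\sigma_0),\qquad \Gamma=B/\sigma_0,\qquad L=C_1\log(2\Gamma F/\theta),$$
where $C_1$ is a large constant. The constants $C_1,C,c$ depend only on $d$, on the fixed geometry below, and on the exponent $\kappa$ in our probability bounds. Unmarked norms are $\ell_2$ or $L^2$ norms.

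We multiply the $i$-th measurement by $N^{-1/2}g(p_i)$, where the *taper* $g$ takes values in $[0,1]$ and equals $1$ on the core. This gives (1.1) with
$$\mathcal A_{ij}=N^{-1/2}g(p_i)G(p_i,y_j),\qquad \mathbb E\,ee^*=\sigma^2\operatorname{diag}\big(g(p_i)^2\big).$$
The distance in Theorem 1.2 does not involve the taper. It is defined by
$$\Delta(\rho)^2=\min_{u\text{ competitor}}\ \frac1N\sum_{p_i\in\text{core}}\Big|\sum_j(u_j-\rho_j)G(p_i,y_j)\Big|^2 . \tag{2.1}$$

**Model U (uniform paraxial array).** Here $X=\mathbb Z_n^d$ and $G(p,y_j)=e^{2\pi\mathrm i\,p\cdot j/n}$. The parameter runs over all $p\in\mathbb Z^d$ with $|p|_\infty\le f_c$, for an integer $f_c\ge1$, and $F=n/(2f_c+1)\ge1$. This is the standard discrete model of super-resolution. For a fixed $\delta_0\in(0,1/2]$, the core is $|p|_\infty\le(1-\delta_0)f_c$, and
$$g(p)=\exp\Big(-L\,\frac{(|p|_\infty-(1-\delta_0)f_c)_+}{\delta_0f_c}\Big).$$

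**Model R (random array, general Green's function).** The $p_i$ are independent and uniform in a closed box $\mathcal P\subset\mathbb R^d$. The core is a fixed closed box of positive volume in the interior of $\mathcal P$. The image window is $[0,1]^d$, and
$$G(p,y)=\alpha(p,y)\,e^{\mathrm i\omega_0\phi(p,y)},\qquad \omega_0\ge1.$$
The functions $\alpha$ and $\phi$ are fixed and smooth near $\mathcal P\times[0,1]^d$, $\alpha$ does not vanish, $\phi$ is real, and
$$|\nabla_p\phi(p,y)-\nabla_p\phi(p,y')|\ge c\,|y-y'|. \tag{2.2}$$
The grid is $y_j=j/(\omega_0F)$ with $F\ge1$ and $j\in X=\{0,\dots,\lfloor\omega_0F\rfloor\}^d$. We take $n$ so large that no cube used below wraps around.

To define the taper, fix smooth functions $\psi_0,\psi_1:\mathcal P\to[0,1]$. We require that $\psi_0=0$ on the core, that $\psi_1$ is supported in the interior of $\mathcal P$, and that $\psi_1=1$ wherever $\psi_0<1$. Then $g=\psi_1e^{-L\psi_0}$.

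Model R contains the Green's function used in [17], with no paraxial approximation. Take $p=(\omega,x)$, with $\omega$ in a positive band and $x$ in a hyperplane that misses the window. Let $\phi=\omega|x-y|$ and $\alpha=(4\pi|x-y|)^{-1}$. Then $\nabla_p\phi$ gives the distance from $x$ to $y$ and the tangential part of the direction. These determine $y$ smoothly, so (2.2) holds.

## 3. Sparsity Promoting Algorithms

Guarantees for coherent matrices usually restrict the geometry of the scene. Separated sources are treated by convex methods in [4, 23], by band-excluded OMP in [13], by TOMP in [17], and by multidimensional Gradient-MUSIC in [12]. The analyses of $\ell_1$ imaging in [2, 20] locate separated clusters up to their vicinities. Positive sources can be resolved inside a cluster [19].

For complex amplitudes and clusters of $m$ sources, the worst-case noise amplification has exponent $2m-1$ in $F$. This line of work goes back to Donoho [10] and to Demanet and Nguyen [8], whose upper bounds use exhaustive search. ESPRIT has guarantees for separated clusters and consecutive Fourier samples in one dimension [18]. Diab and Batenkov [9] recently obtained the exponent $2m-1$ for a fixed number of separated clusters in higher dimensions, with numerical evidence for ESPRIT. They also show that the conditioning depends on the shape of each cluster, so a worst-case rate can be far too pessimistic for a given scene. Without separation, consecutive one-dimensional samples can be denoised efficiently [22], but this does not locate the sources.

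A guarantee for each individual scene is known for exhaustive search. Guo, Zhu and Fan [14] show that best subset selection finds $S$ when an identifiability margin exceeds $C\sigma\sqrt{\log K}$. Our margin in Section 5 is modeled on theirs. Subset selection is NP-hard for general matrices [21]. The tractable algorithm in [14] needs a margin against supports that are larger by the square of a restricted condition number, which is enormous on a fine grid. For imaging matrices we reduce this enlargement to $1+\theta$ and assume no lower bound on restricted eigenvalues.

Several ideas in our proof come from elsewhere. Moving one source within its coherence band is the local optimization step of [13]. Averaging over translated boxes is the shifting technique [1, 15], and local search is known to give approximation schemes for geometric clustering [5]. Graph structure has been used for subset selection with banded or sparse Gram matrices [7, 16], and for estimation on amenable graphs [11]. Our inequality (5.1) resembles the IMS localization formula [6]. The new ingredients are a version of it that is relative to the data norm, which is what severe ill-conditioning requires, and the argument that turns it into exact recovery.

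## 4. Thresholding Vicinity Pursuit

### 4.1. From TOMP to TVP

TOMP accepts a unit column if its correlation with the residual exceeds $\lambda=\tau\|\text{residual}\|$. Such a column lowers the squared residual by more than $\lambda^2$. Thus TOMP descends the squared residual plus $\lambda^2$ per selected column, using insertions only. On a fine grid, interference from other sources displaces the largest correlation, and insertions cannot remove the resulting error.

We keep this cost and the noise-independent parameter $\tau$, and we allow a whole vicinity to be rewritten. For $\Omega\subset X$ put
$$r(\Omega)=\min\{\|b-\mathcal Ax\|:\ \operatorname{supp}x\subset\Omega,\ \|x\|_\infty\le B\},\qquad J_\lambda(\Omega)=r(\Omega)^2+\lambda^2|\Omega|.$$
A minimizer $x$ of this convex problem is a *fit* on $\Omega$. We measure the work of the algorithm by the number of fits.

**Definition 4.1.** (*Vicinities*) A system of vicinities consists of nonempty cubes $Q^\circ\subset Q\subset\mathbb Z_n^d$ and a function $\chi$ with
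$$\mathbf 1_{Q^\circ}\le\chi\le\mathbf 1_Q,\qquad V:=|Q|\le(1+\theta/20)\,|Q^\circ|.$$
For $z\in\mathbb Z_n^d$, the *vicinity* at $z$ is $Q_z=(z+Q)\cap X$. We also write $Q_z^\circ=(z+Q^\circ)\cap X$ and $\chi_z=\chi(\cdot-z)$. Given an integer $m$, an *exchange* of $\Omega$ is a set
$$(\Omega\setminus Q_z^\circ)\cup I,\qquad I\subset Q_z,\quad |I|\le m.$$

### 4.2. Description of TVP

Let $N_e=\sum_ig(p_i)^2$ be the effective number of measurements.

**Algorithm 4.2.** Thresholding Vicinity Pursuit (TVP)

**INPUT:** $\mathcal A$, $b$, a system of vicinities, and the numbers $m,B,\sigma_0,N_e,\theta,\tau$.

**OUTPUT:** a set $\Omega\subset X$ and a fit $x$ on $\Omega$.

1. (*Initialization*) $\Omega\leftarrow\emptyset$ and $\lambda\leftarrow\max(\|b\|,\sigma_0\sqrt{N_e})$.
2. (*Thresholding and Support Update*) While some exchange $\Omega'$ of $\Omega$ satisfies $J_\lambda(\Omega')<J_\lambda(\Omega)-\theta\lambda^2/(40K)$, set $\Omega\leftarrow\Omega'$.
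3. (*Stopping Criterion*) If $\lambda\le\tau\max(r(\Omega),\sigma_0\sqrt{N_e})$, stop.
4. (*Threshold Update*) Set $\lambda\leftarrow\lambda/2$ and return to step 2.

We call $\Omega$ *$\lambda$-stable* if no exchange passes the test in step 2. One exchange can insert $m$ locations and remove earlier mistakes. Lowering $\lambda$ gradually keeps all iterates sparse. Step 3 uses the residual as an estimate of the noise, as TOMP does.

## 5. Main Result

We first state a theorem for general matrices. For a function $\Phi$ on $\mathbb Z_n^d$ write
$$\operatorname{Av}_z\Phi(z)=\frac{\sum_z\Phi(z)}{\sum_j\chi(j)},\qquad\text{so that}\quad \operatorname{Av}_z\chi_z\equiv1 .$$
Products such as $\chi_zv$ are entrywise. Put $\varepsilon=1/(2\Gamma V)$.

**Definition 5.1.** (*Locality*) The matrix $\mathcal A$ is *local of order $s$* if, for all $s$-sparse $v$,
$$\operatorname{Av}_z\|\mathcal A\chi_zv\|^2\le\tfrac32\|\mathcal Av\|^2+\varepsilon^2\|v\|^2. \tag{5.1}$$

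A restricted isometry constant of at most $1/5$ implies (5.1). However, (5.1) also allows neighboring columns to be arbitrarily close to parallel.

**Definition 5.2.** (*Margin*) A *rival* of $\rho$ is a competitor $u$ such that $u-\rho$ is supported in one vicinity and $\|u\|_\infty\le3B\sqrt{k(u)}$. The *margin* of $\rho$ is
$$\gamma=\inf_{u\text{ rival}}\frac{\|\mathcal A(u-\rho)\|}{\sqrt{k(u)}}.$$

We use the following conditions.

1. The vector $\rho$ has $M$ nonzero entries, at most $m$ of them in each vicinity, and $\|\rho\|_\infty\le B/2$.
2. The matrix $\mathcal A$ is local of order $26M$.
3. The noise is a centered circular complex Gaussian vector with covariance $\sigma^2\Sigma$, where $0\preceq\Sigma\preceq\mathrm{Id}$ and $\operatorname{tr}\Sigma=N_e$.

**Theorem 5.3.** (Exact Recovery for Local Matrices) *Assume conditions 1–3. For $\kappa>0$ set $c_0=80\sqrt{\kappa+3}$, and suppose that*
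$$\tau:=c_0\sqrt{\frac{\log K}{\theta N_e}}\qquad\text{satisfies}\qquad \tau^2(M+1)\le\frac1{20}. \tag{5.2}$$
*Then the following hold with probability at least $1-4K^{-\kappa}$.*

- *TVP stops after at most $C\theta^{-1}K^3(V+1)^{m+1}\log(2+N+\|\mathcal A\rho\|/\bar\sigma)$ fits.*
- *Its output satisfies $|\Omega|\le(1+\theta)M$ and $\|\mathcal A(x-\rho)\|^2\le40c_0^2\,\theta^{-1}\bar\sigma^2M\log K$.*
- *If $\gamma\ge26c_0\,\theta^{-1}\bar\sigma\sqrt{\log K}$, then $\Omega=S$.*

For imaging matrices, locality can be proved. The bound on the number of sources in a vicinity then follows from distinguishability. This gives our main theorem.

**Theorem 5.4.** (Exact Recovery of TVP) *Let $\kappa>0$ and $\theta\in(0,1]$. In Model U assume $N\ge C\theta^{-1}(M+1)\log K$. In Model R assume*
$$N\ge C(M+1)(L/\theta)^{10d}\log^3K\qquad\text{and}\qquad\omega_0\ge e^{4L}.$$
*The condition on $\omega_0$ is not needed if $\alpha=1$ and $\phi=p\cdot y$. Run TVP with $\tau$ from (5.2), the vicinities of Proposition 5.6, and $m=D$, where $D\le(CL^2/\theta)^d$ is given there.*

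*Then the following hold for every $M$-sparse $\rho$ with $\|\rho\|_\infty\le B/2$. In Model R they hold for a set of arrays that has probability at least $1-K^{-\kappa}$ and does not depend on $\rho$.*

1. *If $\Delta(\rho)\ge C\theta^{-1}\bar\sigma\sqrt{D\log K}$, then with probability at least $1-4K^{-\kappa}$ over the noise, TVP returns $\operatorname{supp}\rho$ after at most*
$$K^3\log(KN)\exp\big(C\theta^{-d}L^{2d+1}\big)$$
*fits.*
2. *If $\Delta(\rho)\le\sigma$, there is a competitor $u$ such that no method using only the core data finds the correct support with probability at least $0.9$ for both scenes $\rho$ and $u$.*

For fixed $\theta$, the number of fits is polynomial when $\log(2\Gamma F)\le(\log K)^{1/(2d+1)}$. For large $K$ this range includes all $\Gamma$ and $F$ bounded by fixed powers of $\log K$, and it implies $\omega_0\ge e^{4L}$.

The proofs use two propositions. Let $P_I$ be the orthogonal projection onto the span of $\{a_j:j\in I\}$, and let $\mu^2=2(\kappa+3)\bar\sigma^2\log K$. Let $\mathcal O$ be the event that, for every $I\subset X$,
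$$\max\big\{\|P_Ie\|^2,\ \|(P_{S\cup I}-P_S)e\|^2,\ \|(P_S-P_{S\setminus I})e\|^2\big\}\le\mu^2|I|. \tag{5.3}$$

**Proposition 5.5.** *Assume conditions 1 and 2 and the event $\mathcal O$. Let $\lambda^2\ge200\mu^2/\theta$. Let $\Omega$ be $\lambda$-stable with $|\Omega|\le25M$, and let $x$ be a fit on $\Omega$. Then*
$$|\Omega|\le(1+\theta)M,\qquad\|\mathcal A(x-\rho)\|^2\le5\lambda^2M. \tag{5.4}$$
*If moreover $\gamma^2>84\lambda^2/\theta$, then $\Omega=S$.*

**Proposition 5.6.** *Let $s\ge1$. In Model R assume $N\ge Cs(L/\theta)^{10d}\log^3K$ and the condition on $\omega_0$ in Theorem 5.4. In either model there are a deterministic system of vicinities, of side at most $CFL^2/\theta$, and an integer $D\le(CL^2/\theta)^d$ such that:*

- *$\mathcal A$ is local of order $s$;*
- *the columns in each vicinity lie within distance $\varepsilon$ of a subspace of dimension at most $D$;*
- *$N_e\ge cN$.*

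*In Model R this holds with probability at least $1-K^{-\kappa}$.*

## 6. Performance on Clustered Sources

Theorem 5.4 adapts to each scene. To compare it with known worst-case rates, we estimate the margin for one class.

**Corollary 6.1.** *In Model U, let $m\ge1$, $f_c\ge8m$, $\theta=1/(2m)$ and $N\ge Cm(M+1)\log K$. Suppose that $\|\rho\|_\infty\le B/2$ and that every cube of side $CmFL^2$ contains at most $m$ of the $M$ sources. If*
$$\rho_{\min}:=\min_{j\in S}|\rho_j|\ge Cm^{3/2}(24mF)^{2m-1}\,\bar\sigma\sqrt{\log K},$$
*then TVP with this $m$ returns $S$ with probability at least $1-4K^{-\kappa}$.*

*Proof.* A rival $u$ has $k(u)\le m$, and hence $l(u)\le k(u)$. So $v=u-\rho$ has at most $2m$ nonzero entries, and $|v_{j_0}|\ge\rho_{\min}$ at an omitted source $j_0$.

For each other $j\in\operatorname{supp}v$, choose a coordinate in which $j$ and $j_0$ are at cyclic distance $t\in[1,n/2]$. Let $p^j$ point along that coordinate and have length $\min(\lfloor f_c/(8m)\rfloor,\lfloor n/(2t)\rfloor)$. Since $n\le3Ff_c$, we have $(48mF)^{-1}\le t|p^j|/n\le1/2$. Therefore each denominator in
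$$T(i)=\prod_{j\in\operatorname{supp}v\setminus\{j_0\}}\frac{e^{2\pi\mathrm i\,p^j\cdot(i-j)/n}-1}{e^{2\pi\mathrm i\,p^j\cdot(j_0-j)/n}-1}=\sum_pc_p\,e^{2\pi\mathrm i\,p\cdot i/n}$$
has modulus at least $(12mF)^{-1}$. It follows that $\sum|c_p|\le(24mF)^{2m-1}$. Only frequencies with $|p|_\infty\le f_c/4$ occur.

Write $\hat v(p)=\sum_jv_je^{2\pi\mathrm i\,p\cdot j/n}$. Since $T(j_0)=1$ and $T$ vanishes on the rest of $\operatorname{supp}v$, we have $|v_{j_0}|=|\sum_pc_p\hat v(p+p')|$ for every $p'$. For $|p'|_\infty\le f_c/4$, all these frequencies lie in the core. Taking the root mean square over such $p'$ gives $\rho_{\min}\le C(24mF)^{2m-1}\|\mathcal Av\|$. Thus
$$\gamma\ge c\,m^{-1/2}(24mF)^{-(2m-1)}\rho_{\min},$$
and Theorem 5.3 and Proposition 5.6 apply. ∎

For fixed $m$, the number of fits is polynomial in $K$ and $\log\Gamma$ for every $F$, because $V\le K$. The exponent $2m-1$ cannot be lowered, by the standard example [8, 10]. Split a finite difference of order $2m-1$ along one axis into its positive and negative parts. This gives two scenes with $m$ sources each, whose data differ by at most $(\pi/F)^{2m-1}\rho_{\min}$ at every frequency.

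## 7. Proofs of the Main Results

### 7.1. Proof of Proposition 5.5

*Proof.* The case $M=0$ is trivial, so let $M\ge1$. Put
$$\beta=\theta/20,\qquad k=|S\setminus\Omega|,\qquad l=|\Omega\setminus S|.$$
For $j\in X$, the numbers $w_+=\operatorname{Av}_z\mathbf 1_{Q_z}(j)$ and $w_-=\operatorname{Av}_z\mathbf 1_{Q_z^\circ}(j)$ do not depend on $j$. Definition 4.1 gives
$$1-\beta\le w_-\le1\le w_+\le(1+\beta)w_-.$$
We will also use
$$\mu^2\le\beta\lambda^2/10,\qquad\varepsilon^2B^2V\le\sigma_0^2/4\le\mu^2/16. \tag{7.1}$$

**Step 1: a consequence of stability.** Let $\tilde\rho$ be any vector supported in $S$ with $\|\tilde\rho\|_\infty\le B$, and let $v=\tilde\rho-x$. By condition 1, the set $\Omega_z=(\Omega\setminus Q_z^\circ)\cup(S\cap Q_z)$ is an exchange of $\Omega$. The vector $x+\chi_zv=(1-\chi_z)x+\chi_z\tilde\rho$ is supported in $\Omega_z$ and bounded by $B$. Stability therefore gives
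$$-\frac{\beta\lambda^2}{2K}\le-2\operatorname{Re}\langle b-\mathcal Ax,\mathcal A\chi_zv\rangle+\|\mathcal A\chi_zv\|^2+\lambda^2\big(|(S\setminus\Omega)\cap Q_z|-|(\Omega\setminus S)\cap Q_z^\circ|\big).$$
The right side vanishes unless $Q_z$ meets $S\cup\Omega$. Such $z$ have total weight at most $2K$ under $\operatorname{Av}$. Average over them, apply (5.1), and write $b-\mathcal Ax=(b-\mathcal A\tilde\rho)+\mathcal Av$. We obtain
$$\tfrac12\|\mathcal Av\|^2+\lambda^2\big((1-\beta)l-(1+\beta)k\big)\le2|\langle b-\mathcal A\tilde\rho,\mathcal Av\rangle|+\varepsilon^2\|v\|^2+\beta\lambda^2. \tag{7.2}$$

**Step 2: proof of (5.4).** Take $\tilde\rho=\rho$. By (5.3),
$$2|\langle e,\mathcal Av\rangle|\le2\mu\sqrt{M+l}\,\|\mathcal Av\|\le\tfrac14\|\mathcal Av\|^2+4\mu^2(M+l).$$
Also $\varepsilon^2\|v\|^2\le4\varepsilon^2B^2(M+l)\le\mu^2(M+l)$. Now (7.1) and (7.2) give
$$\tfrac14\|\mathcal Av\|^2+\lambda^2(1-\tfrac32\beta)\,l\le\lambda^2\big((1+\beta)k+\tfrac32\beta M\big).$$
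Since $k\le M$ and $\beta\le1/20$, we get $\|\mathcal Av\|^2\le5\lambda^2M$ and $|\Omega|-M=l-k\le5\beta M$. This proves (5.4).

From now on assume $\gamma^2>84\lambda^2/\theta$. In particular $\gamma\ge2\mu$.

**Step 3: the margin controls coefficients.** Let $v\ne0$ be supported in $S\cap Q_z$, with an entry of largest modulus at $j$. Then $\rho-(\rho_j/v_j)v$ is a rival. Hence
$$\|\mathcal Av\|\ge(2\gamma/B)\,\|v\|_\infty\qquad\text{if }\operatorname{supp}v\subset S\cap Q_z. \tag{7.3}$$

Next let $v$ be supported in $S\cup\Omega$, with $\|v\|_\infty\le2B$. The $z$ for which $Q_z$ meets $\Omega\setminus S$ have total weight at most $w_+l$. For all other $z$, (7.3) applies to $\chi_zv$. Thus
$$w_-\|v\|^2\le\operatorname{Av}_z\|\chi_zv\|^2\le4B^2Vw_+l+\frac{B^2V}{4\gamma^2}\operatorname{Av}_z\|\mathcal A\chi_zv\|^2.$$
Multiplying by $\varepsilon^2/w_-$ and using (7.1) and (5.1), we find
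$$\varepsilon^2\|v\|^2\le\tfrac12\mu^2l+\tfrac1{32}\big(\tfrac32\|\mathcal Av\|^2+\varepsilon^2\|v\|^2\big).$$
Consequently
$$\varepsilon^2\|v\|^2\le\tfrac1{16}\|\mathcal Av\|^2+\mu^2l,\qquad\operatorname{Av}_z\|\mathcal A\chi_zv\|^2\le2\|\mathcal Av\|^2+\mu^2l. \tag{7.4}$$

If $v$ is supported in $S$, the same argument gives (7.4) without the terms $\mu^2l$ and without any bound on $\|v\|_\infty$. In that case, apply (7.3) to $\chi_zv$ for those $z$ where $Q_z^\circ$ contains a fixed largest entry of $v$. This gives $w_-(2\gamma/B)^2\|v\|_\infty^2\le2\|\mathcal Av\|^2$, so
$$\|v\|_\infty\le(B/\gamma)\,\|\mathcal Av\|\qquad\text{if }\operatorname{supp}v\subset S. \tag{7.5}$$

**Step 4: comparison with least squares on $S$.** By (7.5), for each $I\subset S$ there is a unique $\zeta^I$ supported in $I$ with $\mathcal A\zeta^I=P_Ie$. By (7.5) and (5.3),
$$|\zeta^S_j|\le\|\zeta^S-\zeta^{S\setminus\{j\}}\|_\infty\le B\mu/\gamma\le B/2.$$
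We may therefore take $\tilde\rho=\rho+\zeta^S$ in (7.2). For the rest of the proof, $v=\rho+\zeta^S-x$.

Now $b-\mathcal A\tilde\rho=e-P_Se$, so
$$2|\langle b-\mathcal A\tilde\rho,\mathcal Av\rangle|\le2\|(P_{S\cup\Omega}-P_S)e\|\,\|\mathcal Av\|\le\tfrac18\|\mathcal Av\|^2+8\mu^2l.$$
Combining this with (7.2), (7.4) and (7.1) gives
$$\tfrac14\|\mathcal Av\|^2+\lambda^2(1-2\beta)\,l\le\lambda^2\big((1+\beta)k+\beta\big).$$
If $k=0$, then $l=0$ and $\Omega=S$. Suppose instead that $k\ge1$. Then
$$\|\mathcal Av\|^2\le5\lambda^2k,\qquad l\le\frac{1+2\beta}{1-2\beta}\,k\le2k. \tag{7.6}$$

**Step 5: cutting the error into rivals.** Let $v'=\zeta^S-\zeta^{S\cap\Omega}$. By (5.3), $\|\mathcal Av'\|^2\le\mu^2k$. Define
$$u_z=\rho+\chi_z(v'-v)=(1-\chi_z)\rho+\chi_z\,(x-\zeta^{S\cap\Omega}).$$
The vector $x-\zeta^{S\cap\Omega}$ is supported in $\Omega$. Therefore
$$k(u_z)\ge k_z:=|(S\setminus\Omega)\cap Q_z^\circ|,\qquad l(u_z)\le l_z:=|(\Omega\setminus S)\cap Q_z|.$$
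We claim that, for every $z$,
$$2\|\mathcal A\chi_zv\|^2+2\|\mathcal A\chi_zv'\|^2\ge\gamma^2\Big(k_z-\frac{l_z}{1+\theta}\Big). \tag{7.7}$$
This is clear if the right side is not positive, or if $\|\mathcal A\chi_zv'\|^2\ge\gamma^2k_z$. In the remaining case $k_z\ge1$ and $l_z<(1+\theta)k_z$. Moreover, (7.3) gives $\|\chi_zv'\|_\infty\le B\sqrt{k_z}/2$, so
$$\|u_z\|_\infty\le B/2+2B+B\sqrt{k_z}/2\le3B\sqrt{k_z}.$$
Thus $u_z$ is a rival, and $\|\mathcal A\chi_z(v'-v)\|^2\ge\gamma^2k_z$. This proves (7.7).

Now average (7.7) over $z$. By (7.4) and (7.6), the average of the left side is at most
$$4\|\mathcal Av\|^2+2\mu^2l+4\mu^2k\le21\lambda^2k.$$
Since $(1+\beta)(1+2\beta)/(1-2\beta)\le1+6\beta$, the average of the right side is
$$\gamma^2\Big(w_-k-\frac{w_+l}{1+\theta}\Big)\ge\gamma^2w_-k\Big(1-\frac{1+6\beta}{1+\theta}\Big)\ge\frac{\theta\gamma^2k}{4}.$$
Hence $\gamma^2\le84\lambda^2/\theta$, contrary to our assumption. So $k=0$ and $\Omega=S$. ∎

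### 7.2. Proof of Theorem 5.3

*Proof.* **The noise.** If $P$ is an orthogonal projection of rank at most $q$, then $\|Pe\|^2/\bar\sigma^2$ is a sum of at most $q$ independent exponential variables with means at most $1$. Hence $\mathbb E\exp(\|Pe\|^2/(2\bar\sigma^2))\le2^q$, and
$$\mathbb P\big(\|Pe\|^2>\mu^2q\big)\le(2K^{-\kappa-3})^q.$$
Each of the three operators in (5.3) is an orthogonal projection of rank at most $|I|$. There are at most $K^q$ sets of size $q$. A union bound gives $\mathbb P(\mathcal O)\ge1-3K^{-\kappa}$.

Chernoff's inequality for sums of exponential variables shows that
$$\tfrac12\sigma^2N_e\le\|e\|^2\le2\sigma^2N_e \tag{7.8}$$
fails with probability at most $2e^{-N_e/6}$. By (5.2), this is at most $K^{-\kappa}$. We now assume $\mathcal O$ and (7.8).

**The residual.** Put $\lambda_*=\tau\bar\sigma\sqrt{N_e}/4$, so that $\lambda_*^2=200\mu^2/\theta$. For every $\Omega$,
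$$r(\Omega)^2\ge\|e-P_{S\cup\Omega}e\|^2\ge\|e\|^2-\mu^2(M+|\Omega|). \tag{7.9}$$
By (5.2), $3M\mu^2\le\bar\sigma^2N_e/4$. Considering the cases $\sigma\ge\sigma_0$ and $\sigma<\sigma_0$ separately, we get
$$\max\big(r(\Omega),\sigma_0\sqrt{N_e}\big)\ge\tfrac12\bar\sigma\sqrt{N_e}\qquad\text{if }|\Omega|\le2M. \tag{7.10}$$

**The induction.** Call one execution of step 2 a stage. We claim that every stage begins with
$$\lambda\ge\lambda_*,\qquad J_\lambda(\Omega)\le\|e\|^2+24\lambda^2M. \tag{7.11}$$
At the first stage, the first bound follows from (7.10) and $\tau\le1$. For the second, $J_\lambda(\emptyset)=\|b\|^2$ is at most $\lambda^2$, and it equals $\|e\|^2$ if $M=0$.

Suppose that (7.11) holds at the start of a stage. The cost $J_\lambda$ decreases during the stage, so (7.9) gives $(\lambda^2-\mu^2)|\Omega|\le(24\lambda^2+\mu^2)M$. Thus $|\Omega|\le25M$ throughout. By (7.9) again, the total decrease is at most $25\lambda^2M$, so the stage makes at most $1000MK/\theta$ exchanges. Proposition 5.5 applies at its end. In particular, (5.4) holds and $|\Omega|\le2M$.

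If the algorithm continues, then (7.10) gives $\lambda':=\lambda/2>\lambda_*$, so $\mu^2\le\lambda'^2/200$. By (5.3) and (5.4),
$$r(\Omega)^2\le\|e\|^2+2\mu\sqrt{3M}\sqrt{20M}\,\lambda'+20\lambda'^2M\le\|e\|^2+22\lambda'^2M.$$
Adding $\lambda'^2|\Omega|\le2\lambda'^2M$ proves (7.11) for the next stage.

**The last stage.** Since $\lambda$ is halved each time and stays at least $\lambda_*$, the algorithm stops. At that moment, (7.8), (5.4) and (5.2) give
$$\lambda\le\tau\big(\bar\sigma\sqrt{2N_e}+\lambda\sqrt{5M}\big)\le\tau\bar\sigma\sqrt{2N_e}+\lambda/2.$$
Hence $\lambda^2\le8c_0^2\theta^{-1}\bar\sigma^2\log K$. The second and third assertions now follow from Proposition 5.5, because $84\cdot8<26^2$.

Finally, $\lambda$ starts at no more than $\|\mathcal A\rho\|+\bar\sigma\sqrt{2N}$ and never drops below $\lambda_*\ge\bar\sigma$. There are at most $KV$ values of $z$ with $Q_z\ne\emptyset$, so one search for an exchange takes at most $KV(V+1)^m$ fits. Multiplying by the number of searches per stage and the number of stages proves the first assertion. ∎

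### 7.3. Proof of Proposition 5.6

We use one published result. It is [3, Theorem 1.1] with the accuracy fixed.

**Lemma 7.1.** *There are absolute constants $C,c>0$ with the following property. Let $Z_1,\dots,Z_N$ be independent copies of a random vector $Z\in\mathbb C^J$ whose entries have modulus at most $1$. Let $s'\ge1$, and let $\mathcal T$ be a set of vectors $f$ with $\|f\|_1^2\le s'$ and $\mathbb E|\langle f,Z\rangle|^2\le1$. If $N\ge Cs'\log(2J)\log^2(2s')$, then with probability at least $1-2e^{-cN/s'}$,*
$$\sup_{f\in\mathcal T}\Big|\frac1N\sum_{i=1}^N|\langle f,Z_i\rangle|^2-\mathbb E|\langle f,Z\rangle|^2\Big|\le\frac1{20}.$$

*Proof of Proposition 5.6.* Put $\delta=e^{-L/(2d)}$ and $h=c_1/(LF)$, where $c_1$ is a small constant. No constant in this proof depends on $C_1$. By taking $C_1$ large, we may therefore use any finite number of inequalities of the form
$$C(\Gamma FL/\theta)^C\le\delta^{-1}. \tag{7.12}$$

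In Model U let $\mathcal A_0=\mathcal A$. In Model R let $\mathcal A_0v=g\sum_jv_jG(\cdot,y_j)$, viewed in $L^2(\mathcal P)$ with the uniform probability measure. For $\eta\in(2\pi/n)\mathbb Z^d\cap(-\pi,\pi]^d$, let $(E_\eta v)_j=e^{\mathrm i\eta\cdot j}v_j$. We first show that, for all $v$,
$$\|\mathcal A_0v\|^2\le C(LF)^d\|v\|^2,\qquad\|\mathcal A_0E_\eta v\|^2\le\tfrac54\|\mathcal A_0v\|^2+\delta\|v\|^2\quad\text{if }|\eta|_\infty\le h. \tag{7.13}$$

**Step 1: proof of (7.13) in Model U.** With $\hat v$ as in Section 6, Parseval's identity reads $N^{-1}\sum_{p\in\mathbb Z_n^d}|\hat v(p)|^2=F^d\|v\|^2$. This gives the first bound.

Extend $g$ to $\mathbb Z_n^d$ by its defining formula, using cyclic distance. It is at most $e^{-L}$ at the unmeasured frequencies. The map $E_\eta$ translates $\hat v$ by at most $nh/(2\pi)$, and $\log g^2$ has Lipschitz constant $2L/(\delta_0f_c)$. Since $n\le3Ff_c$, this translation changes $g^2$ by a factor of at most $e^{c_1/\delta_0}\le5/4$. Hence
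$$\|\mathcal A_0E_\eta v\|^2\le\tfrac54\big(\|\mathcal A_0v\|^2+e^{-2L}F^d\|v\|^2\big),$$
which proves the second bound.

**Step 2: proof of (7.13) in Model R.** Let $\mathcal G=\mathcal A_0^*\mathcal A_0$. For $i\ne j$, the entry $\mathcal G_{ij}$ is an oscillatory integral with phase
$$\frac{|i-j|}{F}\cdot\frac{\phi(p,y_j)-\phi(p,y_i)}{|y_j-y_i|}.$$
The second factor has uniformly bounded derivatives in $p$, and its gradient is bounded below by (2.2). The amplitude is supported in the interior of $\mathcal P$, and its derivatives of order $q$ are $O(L^q)$. Integrating by parts $d+2$ times, and using the trivial bound for nearby points, gives
$$|\mathcal G_{ij}|\le C\big(1+|i-j|/(LF)\big)^{-d-2}.$$
Schur's test yields the first bound in (7.13).

Let $U=\lceil e^{L/d}\rceil$. Partition $\mathbb Z^d$ into cubes $T$ of side $U$, with a uniformly random shift, and let $v_T$ be the restriction of $v$ to $T$. Two points $i,j$ fall in different cubes with probability at most $|i-j|_1/U$. Schur's test now gives
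$$\Big|\mathbb E\sum_T\|\mathcal A_0v_T\|^2-\|\mathcal A_0v\|^2\Big|\le C(LF)^{d+1}\delta^2\|v\|^2. \tag{7.14}$$

Fix a cube $T$ and $j_0\in T\cap X$, and put $\xi(p)=\nabla_y\phi(p,y_{j_0})$. For $j\in T\cap X$, Taylor's formula gives
$$G(p,y_j)=G(p,y_{j_0})\,e^{\mathrm i\xi(p)\cdot(j-j_0)/F}+O(U^2/\omega_0). \tag{7.15}$$
The error vanishes if $\alpha=1$ and $\phi=p\cdot y$. Otherwise $U^{d+2}/\omega_0\le Ce^{-L}$ by assumption. Since $\|v_T\|_1^2\le U^d\|v_T\|^2$, we obtain
$$\|\mathcal A_0E_\eta v_T\|^2=W(\eta)+O(e^{-L})\|v_T\|^2,$$
where
$$W(\eta)=\frac1{|\mathcal P|}\int_{\mathcal P}g(p)^2|\alpha(p,y_{j_0})|^2\Big|\sum_{j\in T\cap X}v_je^{\mathrm i(\xi(p)/F+\eta)\cdot j}\Big|^2dp.$$

By (2.2), the Jacobian matrix of $\xi$ has a uniformly bounded inverse. So $\xi$ is a diffeomorphism, with uniform bounds, on balls of a fixed radius centered in $\operatorname{supp}\psi_1$. For $|\eta|_\infty\le h$ and $p\in\operatorname{supp}\psi_1$, let $\Psi(p)\in\mathcal P$ be the solution near $p$ of
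$$\xi(\Psi(p))=\xi(p)+F\eta.$$
Then $\Psi$ is within $Cc_1/L$ of the identity in the $C^1$ norm. It is injective: if $\Psi(p)=\Psi(p')$, then $p$ and $p'$ are close and $\xi(p)=\xi(p')$, so $p=p'$.

The choice of $\psi_0,\psi_1$ gives $g^2\le e^{-2L\psi_0}\le g^2+e^{-2L}$. Therefore
$$g(p)^2\le e^{Cc_1}\big(g(\Psi(p))^2+e^{-2L}\big).$$
Change variables from $p$ to $\Psi(p)$ in $W(\eta)$. The factor $|\alpha|^2$ and the Jacobian contribute another factor of at most $e^{Cc_1}$. For small $c_1$ we get
$$W(\eta)\le\tfrac54W(0)+Ce^{-2L}\|v_T\|_1^2\le\tfrac54W(0)+Ce^{-L}\|v_T\|^2.$$
Sum over $T$, take the expectation, and apply (7.14) to $v$ and to $E_\eta v$. The total error is at most $C(LF)^{d+1}\delta^2\|v\|^2\le\delta\|v\|^2$. This proves (7.13).

**Step 3: the vicinities.** Let $t=\lceil9/h\rceil$ and $t'=\lceil CLt/\theta\rceil$. Convolve the indicator of $t'$ consecutive integers $\lceil L\rceil$ times with the uniform distribution on $t$ consecutive integers. Let $\chi$ be the $d$-fold tensor power of the result.

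Its support is a cube $Q$ of side $R=t'+\lceil L\rceil(t-1)\le CFL^2/\theta$. It equals $1$ on a cube $Q^\circ$ of side $t'-\lceil L\rceil(t-1)$. Definition 4.1 holds if the constant in $t'$ is large. If $R>n$ in Model U, we instead take $Q=Q^\circ=X$ and $\chi=1$, and (7.16) below is trivial.

Put $\nu(\eta)=|\sum_j\chi(j)e^{\mathrm i\eta\cdot j}|^2\big/\big(n^d\sum\chi\big)$. Then $\operatorname{Av}_z\chi_z(i)\chi_z(j)=\sum_\eta\nu(\eta)e^{\mathrm i\eta\cdot(j-i)}$, and so
$$\operatorname{Av}_z\|\mathcal A_0\chi_zv\|^2=\sum_\eta\nu(\eta)\,\|\mathcal A_0E_\eta v\|^2.$$
The total mass of $\nu$ is $\sum\chi^2/\sum\chi\le1$. At frequencies of modulus in $(h,\pi]$, the Fourier transform of the uniform distribution on $t$ points has modulus at most $\pi/(th)\le e^{-1}$. Parseval's identity for the cube of side $t'$ then shows that $\nu$ has mass at most $e^{-2L}$ on $\{|\eta|_\infty>h\}$. By (7.13),
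$$\operatorname{Av}_z\|\mathcal A_0\chi_zv\|^2\le\tfrac54\|\mathcal A_0v\|^2+2\delta\|v\|^2. \tag{7.16}$$
By (7.12), $3\delta\le\varepsilon^2$. This proves locality of every order in Model U.

**Step 4: the dimension of a vicinity.** Fix $j_0\in Q_z$ and define $\xi$ from it as before. Since $R\le U$ by (7.12), formula (7.15) holds for $j\in Q_z$. In Model U it holds with no error, with $\xi(p)=2\pi Fp/n$ and with $j-j_0$ represented by a vector of size at most $R$.

The exponent in (7.15) has modulus at most $CR/F\le CL^2/\theta$. Take $q=\lceil CL^2/\theta\rceil$ with a sufficiently large constant, and replace the exponential by its Taylor polynomial. We obtain
$$G(p,y_j)=G(p,y_{j_0})\,\Pi_j(\xi(p))+O(e^{-L}),\qquad j\in Q_z, \tag{7.17}$$
uniformly in $p$, where $\Pi_j$ is a polynomial of degree less than $q$. These polynomials lie in a space of dimension at most $D:=q^d$. Since $Ce^{-L}\le\varepsilon$, the second assertion follows.

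**Step 5: sampling in Model R.** We may assume $s\le K$. To apply Lemma 7.1, we expand $\mathcal A_0v$ in bounded functions with a small $\ell_1$ norm of coefficients.

Let $\bar g=e^{-L\psi_0}$, so that $0\le\bar g-g\le e^{-L}$. For each nonempty $Q_z$, give the polynomials of degree less than $q$ the norm
$$\|\Pi\|_z=\|\bar g\,G(\cdot,y_{j_0})\,\Pi(\xi)\|_{L^2(\mathcal P)}.$$
Let $p\in\operatorname{supp}g$. On the ball of radius $c/L$ about $p$, the function $\bar g$ varies by a bounded factor. The image of this ball under $\xi$ contains a cube centered at $\xi(p)$ with side comparable to $1/L$. On any cube, expansion in Legendre polynomials shows that $\max|\Pi|^2$ is at most $q^{2d}$ times the mean of $|\Pi|^2$. Hence
$$\|g\,G(\cdot,y_{j_0})\,\Pi(\xi)\|_\infty^2\le C(Lq^2)^d\,\|\Pi\|_z^2.$$
Expand $\Pi$ in an orthonormal basis for $\|\cdot\|_z$. Then $g\,G(\cdot,y_{j_0})\Pi(\xi)$ is a combination of at most $q^d$ fixed functions bounded by $1$. Its coefficients have $\ell_1$ norm at most $\sqrt H\,\|\Pi\|_z$, where $H=C(Lq^3)^d$.

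Add to these fixed functions the remainders in (7.17), multiplied by $g$ and divided by their bound $Ce^{-L}$. For $\Pi=\sum_j\chi_z(j)v_j\Pi_j$, formula (7.17) gives
$$\|\Pi\|_z\le\|\mathcal A_0\chi_zv\|+Ce^{-L}\|\chi_zv\|_1.$$
Also $\|\chi_zv\|_1\le\sqrt V\|\chi_zv\|$. By (7.12), $\mathcal A_0\chi_zv$ therefore has an expansion in the fixed functions with $\ell_1$ norm at most
$$\sqrt H\big(\|\mathcal A_0\chi_zv\|+\sqrt\delta\,\|\chi_zv\|\big).$$

Now let $v$ be $s$-sparse. We have $v=\operatorname{Av}_z\chi_zv$, and the $z$ with $\chi_zv\ne0$ have total weight at most $2s$. By the Cauchy–Schwarz inequality and (7.16), $\mathcal A_0v$ has an expansion whose coefficient vector $f$ satisfies
$$\|f\|_1^2\le12sH\big(\|\mathcal A_0v\|^2+\delta\|v\|^2\big).$$
There are at most $KV(V+q^d)\le Ke^L$ fixed functions in all.

Apply Lemma 7.1 to these coefficient vectors, with $v$ normalized by $\|\mathcal A_0v\|^2+\delta\|v\|^2=1$ and with $s'=12sH$. It suffices that $N\ge CsHL^3\log^3K$, which our assumption implies. With probability at least $1-K^{-\kappa}/2$,
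$$\big|\|\mathcal Av\|^2-\|\mathcal A_0v\|^2\big|\le\tfrac1{20}\big(\|\mathcal A_0v\|^2+\delta\|v\|^2\big)\qquad\text{for all $s$-sparse }v.$$
Use this for $v$ and for every $\chi_zv$. Together with (7.16) it gives
$$\operatorname{Av}_z\|\mathcal A\chi_zv\|^2\le\tfrac{21}{19}\cdot\tfrac54\|\mathcal Av\|^2+3\delta\|v\|^2,$$
which implies (5.1).

Finally, $N_e$ is at least the number of measurements in the core. In Model U this is at least $cN$. In Model R the same holds with probability at least $1-e^{-cN}\ge1-K^{-\kappa}/2$. ∎

### 7.4. Proof of Theorem 5.4

*Proof.* Apply Proposition 5.6 with $s=26(M+1)$, and fix an array for which its conclusions hold. Conditions 2 and 3 are satisfied, and $N_e\ge cN$ gives (5.2). Since $g=1$ on the core, every competitor $u$ satisfies $\|\mathcal A(u-\rho)\|\ge\Delta(\rho)$.

Assume the hypothesis of part 1, and suppose that some vicinity contains $D+1$ sources. Their columns lie within $\varepsilon$ of a subspace of dimension at most $D$. So there is a vector $v$ supported on these sources with $\|v\|_\infty=v_j=1$ for some $j$, and $\|\mathcal Av\|\le\varepsilon(D+1)\le\varepsilon V$. Then $\rho-\rho_jv$ is a competitor, and
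$$\Delta(\rho)\le\varepsilon BV/2=\sigma_0/4.$$
This contradicts the hypothesis. Hence condition 1 holds with $m=D$.

Every rival now has $k(u)\le D$, so $\gamma\ge\Delta(\rho)/\sqrt D$. Theorem 5.3 gives $\Omega=S$. The stated number of fits follows from $\log(V+1)\le L$, $D\le(CL^2/\theta)^d$ and $\|\mathcal A\rho\|\le CKB$.

For part 2, let $u$ attain the minimum in (2.1). If $\sigma=0$, the core data of $\rho$ and $u$ coincide. Otherwise their laws have Kullback–Leibler divergence $\Delta(\rho)^2/\sigma^2\le1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. The two supports differ, so the two success probabilities of any method add up to at most $1+1/\sqrt2<1.8$. ∎

## 8. Conclusions

For the two imaging models considered, and under the assumptions of Theorem 5.4, exact support recovery needs no separation of sources or clusters. Up to logarithmic factors in the noise level, it is enough that the core data distinguish the scene from its competitors. TVP achieves this without knowing the number of sources or the noise level, and it can recover several locations per iteration.

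The constants are large, and we make no claim about practical speed. Three questions remain open. The first is whether one can take $\theta=0$ for general scenes. Our competitors may have slightly more sources than $\rho$, although rivals do not when $\theta<1/m$. The second is whether the tapered border of the aperture can be dispensed with. The third is whether the cost can be made polynomial, rather than quasi-polynomial, when $\Gamma$ and $F$ are powers of $K$.
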